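\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\def\A{{\bf A}} \def\B{{\bf B}} \def\C{{\bf C}} \def\E{{\bf E}}
\def\G{{\bf G}} \def\HH{{\bf H}} \def\I{{\bf I}} \def\K{{\bf K}}
\def\M{{\bf M}} \def\N{{\bf N}} \def\PP{{\bf P}} \def\Q{{\bf Q}}
\def\S{{\bf S}} \def\T{{\bf T}} \def\U{{\bf U}} \def\W{{\bf W}}
\def\X{{\bf X}} \def\Y{{\bf Y}} \def\Z{{\bf Z}}
\def\OM{{\mathcal O}} \def\TO{\tilde{\mathcal O}}
\def\KM{{\mathcal K}} \def\VM{{\mathcal V}}
\def\RB{{\mathbb R}} \def\EB{{\mathbb E}}
\def\nnz{\mathrm{nnz}} \def\tr{\mathrm{tr}} \def\Rk{\mathrm{R}}

\title{Sketched Generalized Matrix Approximation\\ at the Cost of One Rectangular Matrix Product}
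\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The core matrix of a CUR decomposition or a kernel approximation is found by minimizing $\|\A-\M\X\N\|_F$ over $\X\in\RB^{c\times r}$. Ye, Ye and Zhang reach a $(1+\epsilon)$ approximation from one two-sided sketch of $\A$ with $\OM(cr/\epsilon^2)$ entries. We show that, for each fixed $L$, a signed combination of $L$ two-sided sketches needs only $\OM(cr/\epsilon^{1+1/L})$ entries, and that this is optimal for oblivious sketches. For $c=r=k$ this gives an algorithm whose cost beyond input sparsity is essentially that of multiplying a $k\times k/\epsilon$ matrix by a $k/\epsilon\times k$ matrix. When $1/\epsilon$ is a power of $k$, this is polynomially smaller than the previous bounds, including those for Kronecker regression. We also prove that the exponent of this cost is optimal for randomized arithmetic circuits of degree $2^{k^{o(1)}}$, whatever the true exponents of matrix multiplication are.
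\end{abstract}

\section{Introduction}

Exact matrix computations are often too expensive for large data sets. Sketching replaces the data by a small random image and solves the problem there. It has given fast algorithms for regression and for low-rank approximation \cite{sarlos,cw13,woodruff}.

This paper studies the generalized matrix approximation problem
\[
\min_{\X}\|\A-\M\X\N\|_F ,
\]
with $\A\in\RB^{m\times n}$, $\M\in\RB^{m\times c}$ and $\N\in\RB^{r\times n}$. The matrix $\X^*=\M^\dagger\A\N^\dagger$ is a minimizer. We call $\hat\X$ a \emph{$(1+\epsilon)$-solution} if
\[
\|\A-\M\hat\X\N\|_F\le(1+\epsilon)\|\A-\M\X^*\N\|_F .
\]
Such solutions are needed in CUR decomposition, kernel approximation and distributed PCA \cite{wang,bwz}.

The case $\N=\I$ is least squares regression, where a sketch with $\OM(c/\epsilon)$ rows suffices \cite{sarlos,cw09}. For general $\N$ one sketches on both sides. Improving on Wang et al.~\cite{wang} and Boutsidis et al.~\cite{bwz}, Ye, Ye and Zhang~\cite{yyz} proved that a sketch $\S\A\T^T$ of size $\OM(c/\epsilon)\times\OM(r/\epsilon)$ gives a $(1+\epsilon)$-solution. Each side pays a factor $1/\epsilon$, so the sketch size and the running time both grow as $1/\epsilon^2$. Ye, Wang, Zhang and Zhang~\cite{ywzz} later obtained smaller sketches for favorable $\A$, with the same worst case.

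The problem is also a Kronecker regression with two factors. In that language, Diao et al.~\cite{diao} and Fahrbach, Fu and Ghadiri~\cite{ffg} use only $\TO(cr/\epsilon)$ sampled entries of $\A$. These entries do not form a submatrix, and the reduced problem is expensive to solve. For $c=r=k$, the algorithm of \cite{ffg} multiplies a $k\times k^2/\epsilon$ matrix by a $k^2/\epsilon\times k$ matrix.

In this paper we obtain a small sketch and a cheap reduced problem together, and we prove matching lower bounds.
\begin{itemize}
\item Using only the two sketch properties assumed in \cite{yyz}, we combine $L$ two-sided sketches of total size $L^{\OM(1)}cr/\epsilon^{1+1/L}$ into a $(1+\epsilon)$-solution (Theorem~\ref{thm:main}). The main theorem of \cite{yyz} is the case $L=1$. The exponent $1+1/L$ is optimal for oblivious sketches (Theorem~\ref{thm:size}).
\item For $r\le c$, the cost beyond input sparsity becomes essentially that of one $c\times c$ inversion and one product of shape $(c,c/\epsilon,r)$ (Theorems~\ref{thm:sparse} and~\ref{thm:lev}).
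\item Conversely, a randomized arithmetic circuit of moderate degree that finds $(1+\epsilon)$-solutions yields an \emph{exact} algorithm for products of that shape, with almost the same number of multiplications (Theorem~\ref{thm:time}).
\end{itemize}
Table~\ref{tb:comp} compares the costs. For example, when $c=r=k$ and $\epsilon=1/k$, the cost drops from at least $k^4$ to $k^{3.125+o(1)}$.

\begin{table}[ht]
\centering
\caption{Exponents of $k$ for $c=r=k$ and $\epsilon=k^{-\theta}$, omitting input sparsity terms. The function $\omega$ is defined in Section~\ref{sec:mm}. The first row is credited with the best sparse embeddings and with fast multiplication. The bounds of \cite{diao} are as reported in \cite{ffg}.}
\label{tb:comp}
\smallskip
\begin{tabular}{|l|c|c|c|}
\hline
Reference & Sketch of $\A$ & Computation cost & Cost at $\theta=1$\\ \hline
\cite{yyz}; \cite{ywzz} in the worst case & $2+2\theta$ & $\omega(1,1+\theta,1+\theta)$ & $\ge4$\\ \hline
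\cite{diao}, sampled submatrix & $2+2\theta$ & $\max\{\omega+\theta,\,2+2\theta\}$ & $4$\\ \hline
\cite{diao}, sampled entries & $2+\theta$ & $2\omega+\theta$ & $\ge5$\\ \hline
\cite{ffg} & $2+\theta$ & $\max\{\omega+2\theta,\,\omega(1,1,2+\theta)\}$ & $\ge4$\\ \hline
Theorems~\ref{thm:sparse} and~\ref{thm:lev} & $2+\theta$ & $\omega(1,1,1+\theta)$ & $\le3.125$\\ \hline
Lower bound (Corollary~\ref{cor:opt}) & & $\omega(1,1,1+\theta)$ & \\ \hline
\end{tabular}
\end{table}

Our signed sum is the combination formula of sparse grids \cite{smolyak,gsz}, which also underlies multi-index Monte Carlo \cite{hnt}. Haas, Giles and Nakatsukasa~\cite{hgn} have studied a multilevel estimator for ordinary sketched least squares. The lower bound on the cost uses two classical tools, due to Baur and Strassen~\cite{bs} and to Strassen~\cite{strassen}. These tools concern exact computations, and our contribution is to find an exact matrix product inside every approximate solver.

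\section{Notation and Preliminaries}

This section fixes notation and states the known results that we use.

\subsection{Notation}

We write $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and spectral norms, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $\nnz(\cdot)$ for the number of nonzero entries. Put
\[
\PP=\M\M^\dagger,\qquad \Q=\N^\dagger\N,\qquad \A^\perp=\A-\PP\A\Q=\A-\M\X^*\N .
\]
The map $\A\mapsto\PP\A\Q$ is an orthogonal projection, so every $\X$ satisfies
\begin{equation}\label{eq:pyth}
\|\A-\M\X\N\|_F^2=\|\A^\perp\|_F^2+\|\M\X\N-\PP\A\Q\|_F^2 .
\end{equation}
Throughout, $0<\epsilon\le1$, and by transposition we assume $r\le c$. Costs count arithmetic operations over $\RB$. In statements about costs, $\M$ and $\N^T$ have full column rank. The symbol $\TO$ hides powers of $\log(2mn/\epsilon)$.

A standard Gaussian matrix has independent $N(0,1)$ entries. If its size is $a\times d$ with $a\ge d$, then each of the bounds $\sigma_{\min}\ge\sqrt a-\sqrt d-t$ and $\sigma_{\max}\le\sqrt a+\sqrt d+t$ fails with probability at most $e^{-t^2/2}$ \cite{ds}.

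\subsection{Subspace Embedding}

The two conditions below are those of \cite{yyz}, with the failure probability made explicit.

\begin{definition}\label{def:sketch}
Let $\U$ be an orthonormal basis of the column space of $\M$. A random matrix $\S\in\RB^{s\times m}$ is an \emph{$(\eta,\delta)$-sketch} for $\M$ if
\begin{itemize}
\item[(a)] $\frac12\I\preceq\U^T\S^T\S\U\preceq\frac32\I$ with probability at least $1-\delta$;
\item[(b)] for each fixed $\B$, $\|\U^T\S^T\S\B-\U^T\B\|_F^2\le\frac\eta4\|\B\|_F^2$ with probability at least $1-\delta$.
\end{itemize}
\end{definition}

\begin{theorem}[\cite{woodruff,nn,cohen,kn}]\label{thm:known}
Let $\M$ have $d$ columns, and let $0<\eta\le1$ and $0<\delta<1/2$. Each of the following is an $(\eta,\delta)$-sketch for $\M$, for a suitable $s$ of the stated order.
\begin{itemize}
\item[(i)] A scaled Gaussian matrix with $s=\OM(d/(\eta\delta))$.
\item[(ii)] For any $\Lambda>2$, an OSNAP sparse embedding with $s=\OM(\Lambda d\log(d/\delta)/(\eta\delta))$ and $\OM(1+\log_\Lambda(d/\delta))$ nonzeros per column.
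\item[(iii)] A sampling matrix built from constant-factor approximations of the leverage scores, with $s=\OM(d\log(d/\delta)+d/(\eta\delta))$.
\end{itemize}
\end{theorem}

In all three cases, (b) follows from Markov's inequality, since its left side has mean $\OM(d/s)\|\B\|_F^2$. We also need a name for what a sketch achieves in ordinary regression.

\begin{definition}\label{def:solver}
A random matrix $\K\in\RB^{c\times m}$ is an \emph{$(\eta,\delta)$-solver} for $\M$ if, for each fixed $\B$, with probability at least $1-\delta$,
\[
\|(\M\K-\PP)\B\|_F\le\sqrt\eta\,\|(\I-\PP)\B\|_F .
\]
\end{definition}

\subsection{Matrix Multiplication}\label{sec:mm}

A product of shape $(a,b,d)$ multiplies an $a\times b$ matrix by a $b\times d$ matrix. The rank of a bilinear map is the least number of products, each of a linear form in the first argument and a linear form in the second, whose span contains all the outputs. Let $\Rk(a,b,d)$ be the rank of the product of shape $(a,b,d)$.

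Let $\omega(x,y,w)$ be the infimum of all $t$ for which products of shape $(\lceil k^x\rceil,\lceil k^y\rceil,\lceil k^w\rceil)$ cost $\OM(k^t)$, and let $\omega=\omega(1,1,1)$. We use the following standard facts \cite{lr,bcs}. The function $\omega$ is symmetric and convex. It is nondecreasing and $1$-Lipschitz in each argument, and it is at least the sum of any two arguments. As $x\to\infty$, $\omega(1,1,x)-1-x$ tends to $0$. For every integer $k\ge2$,
\begin{equation}\label{eq:rank}
\Rk(\lceil k^x\rceil,\lceil k^y\rceil,\lceil k^w\rceil)\ge k^{\omega(x,y,w)} .
\end{equation}
Recent preprints give $\omega(1,1,x)\le1+x+1/(4x)$ for $x\ge1/2$ \cite{openai,uznanski,li}. We use this only for the numerical value $3.125$.

For any fixed $\gamma>0$, a positive definite $c\times c$ matrix can be inverted without pivoting at cost $\OM(c^{\omega+\gamma})$. The leverage scores of $\M$ can be approximated to a constant factor, with probability $0.99$, at cost $\TO(\nnz(\M)+m+c^{\omega+\gamma})$ \cite{cw13,nn}. With classical multiplication, $c^{\omega+\gamma}$ is replaced by $c^3$.

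\section{Main Result}

We first state the general theorem. It pairs accurate sketches on one side with crude sketches on the other, so that two large sketches never meet.

\begin{theorem}\label{thm:main}
Let $L\ge1$ be an integer and put $\eta_i=(\epsilon/(5L^2))^{i/L}$. For $1\le i\le L$, let $\S_i$ be an $(\eta_i,\delta)$-sketch for $\M$ and let $\T_i$ be an $(\eta_i,\delta)$-sketch for $\N^T$. Assume that the family $(\S_i)$ is independent of the family $(\T_i)$. Put $\K_i=(\S_i\M)^\dagger\S_i$ and $\K_i'=(\T_i\N^T)^\dagger\T_i$. Then
\begin{equation}\label{eq:hatX}
\hat\X=\sum_{i=1}^{L}\K_i\A(\K'_{L+1-i})^T-\sum_{i=1}^{L-1}\K_i\A(\K'_{L-i})^T
\end{equation}
is a $(1+\epsilon)$-solution with probability at least $1-8L\delta$.

More generally, let $(\K_i)$ and $(\K'_i)$ be two independent families of $(\eta_i,\delta')$-solvers for $\M$ and $\N^T$. Then \eqref{eq:hatX} is a $(1+\epsilon)$-solution with probability at least $1-4L\delta'$.
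\end{theorem}

Each term $\K_i\A(\K_j')^T=(\S_i\M)^\dagger\S_i\A\T_j^T(\N\T_j^T)^\dagger$ is the estimator of \cite{yyz}. If we stack $\T_{L-i}$ on $\T_{L+1-i}$, the terms with a given $i$ use a single two-sided sketch of $\A$. Thus $L$ sketches are used in all. With Gaussian matrices and $\delta=1/(100L)$, their total number of entries is
\[
\sum_{i=1}^L\OM\Big(\frac{cL}{\eta_i}\cdot\frac{rL}{\eta_{L+1-i}}\Big)=\OM\Big(\frac{L^5cr}{\epsilon^{1+1/L}}\Big).
\]

Sparse embeddings turn Theorem~\ref{thm:main} into an input sparsity algorithm.

\begin{theorem}\label{thm:sparse}
Fix $0\le\beta\le1$, $\theta>0$ and $\gamma>0$, and put $\mu=\omega(1,1+\theta,\beta)$. Suppose that $r\le\lceil c^\beta\rceil$ and $\epsilon\ge c^{-\theta}$. Then a $(1+\epsilon)$-solution can be computed from oblivious sketches, with probability at least $0.99$, at cost
\[
\OM\big(\nnz(\A)+\nnz(\M)+\nnz(\N)+m+n+c^{\omega+\gamma}+c^{\mu+\gamma}\big).
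\]
The sketches of $\A$ have $\OM(c^{1+\beta+\theta+\gamma})$ entries in total.
\end{theorem}

\begin{proof}
Put $g=\gamma/5$, $L=\lceil\theta/g\rceil$, $\delta=1/(1600L)$ and $\eta_0=1$. For $0\le i\le L$, draw independent $(\eta_i/4,\delta)$-sketches $\S_i$ for $\M$ and $\T_i$ for $\N^T$ from Theorem~\ref{thm:known}(ii), with $\Lambda=3c^{g/2}$. They have $\OM(1)$ nonzeros per column, and their numbers of rows are
\[
s_i=\OM(c^{1+g+\theta i/L}),\qquad t_i=\OM(c^{\beta+g+\theta i/L}).
\]
Lemma~\ref{lem:fast} turns $(\S_0,\S_i)$ and $(\T_0,\T_i)$ into $(\eta_i,4\delta)$-solvers $\K_i$ and $\K_i'$. By Theorem~\ref{thm:main}, the estimator \eqref{eq:hatX} fails with probability at most $16L\delta=0.01$.

We now count operations. Let $\bar\S_i$ be $\S_0$ stacked on $\S_i$, and define $\bar\T_j$ likewise. Form $\bar\S_i\M$, $\N\bar\T_j^T$ and $\bar\S_i\A\bar\T_j^T$ for the $2L-1$ pairs $(i,j)$ in \eqref{eq:hatX}. Each nonzero of the input is used $\OM(1)$ times. Since $i+j\le L+1$, each sketch of $\A$ has $\OM(c^{1+\beta+\theta+3g})$ entries. Forming and inverting the two Gram matrices of Lemma~\ref{lem:fast} costs $\OM(c^{\omega+2g})$.

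For a pair $(i,j)$, first use Lemma~\ref{lem:fast} to compute $\bar\S_i\A(\K_j')^T$ from $\bar\S_i\A\bar\T_j^T$. This takes $\OM(\log 2c)$ products of shape at most $(s_0+s_i,\,t_0+t_j,\,r)$, up to the order of the dimensions. Put $x=i/L$, so that $\theta j/L\le\theta(1-x)+g$. By convexity, the exponent of these products is at most
\begin{align*}
\omega\big(1+\theta x,\ \beta+\theta(1-x),\ \beta\big)+3g
&\le x\,\omega(1+\theta,\beta,\beta)+(1-x)\,\omega(1,\beta+\theta,\beta)+3g\\
&\le\mu+3g .
\end{align*}
The last step uses $\beta\le1$, monotonicity and symmetry. Next compute $\K_i\A(\K_j')^T$ from $\bar\S_i\A(\K'_j)^T$. This takes $\OM(\log2c)$ products of shape at most $(c,\,s_0+s_i,\,r)$, again up to order, whose exponent is at most $\mu+g$. The stated cost follows.
\end{proof}

The auxiliary lemmas used here and below are proved in Appendix~\ref{app}. With leverage-score sampling, most of $\A$ is never read. The next bound also shows a gain without fast matrix multiplication.

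\begin{theorem}\label{thm:lev}
With probability at least $0.97$, a $(1+\epsilon)$-solution can be computed from $\TO(cr/\epsilon)$ entries of $\A$. With classical multiplication the cost is
\[
\TO\big(\nnz(\M)+\nnz(\N)+m+n+c^3+c^2r/\epsilon\big).
\]
In the setting of Theorem~\ref{thm:sparse}, the last two terms can be replaced by $c^{\omega+\gamma}+c^{\mu+\gamma}$.
\end{theorem}

\begin{proof}
Approximate the leverage scores of $\M$ and $\N^T$. Then run the preceding algorithm with the sketches of Theorem~\ref{thm:known}(iii) and $L=\lceil\log_2(2/\epsilon)\rceil$. Now $s_i=\TO(c\epsilon^{-i/L})$, $t_j=\TO(r\epsilon^{-j/L})$ and $\epsilon^{-1/L}\le2$. So each $\bar\S_i\A\bar\T_j^T$ that we need consists of $\TO(cr/\epsilon)$ rescaled entries of $\A$. Classically, the two stages for a pair $(i,j)$ cost $\TO(cr^2/\epsilon)$ and $\TO(c^2r/\epsilon)$. For the last claim, round the exponents of all shapes up to a fixed fine grid and use the same convexity bound.
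\end{proof}

The corresponding bound in \cite{yyz} contains the terms $c^3/\epsilon+c^2r/\epsilon^2$, so we save a factor $1/\epsilon$ on each, up to logarithms. As in \cite{yyz}, if $\A$ is symmetric and $\N=\M^T$, one may return $(\hat\X+\hat\X^T)/2$. This replaces the residual by its symmetric part, which cannot increase the error.

We turn to lower bounds. The first says that the sketch size in Theorem~\ref{thm:main} is optimal for every $L$, up to a factor polynomial in $L$.

\begin{theorem}\label{thm:size}
Let $\epsilon\le10^{-4}$, $m\ge c/\epsilon$ and $n\ge r/\epsilon$. Let $\S_l\in\RB^{s_l\times m}$ and $\T_l\in\RB^{t_l\times n}$, $1\le l\le L$, have any joint distribution that does not depend on the input. Suppose that some procedure, given $\M$, $\N$ and all $\S_l$, $\T_l$, $\S_l\A\T_l^T$, returns a $(1+\epsilon)$-solution with probability at least $2/3$ on every input. Then
\[
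\max_l s_lt_l=\Omega\Big(\frac{cr}{L^2\epsilon^{1+1/L}}\Big).
\]
\end{theorem}

The second lower bound concerns the cost, and it is not restricted to sketching methods. A \emph{circuit} is a straight-line program that uses $+,-,\times,\div$ and real constants. It is undefined, and fails, on inputs where it divides by zero. Its \emph{nonscalar size} is the number of multiplications and divisions, excluding multiplications by constants. It has \emph{degree} at most $\Delta$ if each output is a quotient of polynomials of degree at most $\Delta$.

\begin{definition}\label{def:alg}
An \emph{$(\ell,\Delta,b)$-algorithm} first draws a random seed. The seed determines a list of at most $2^b$ circuits, each of nonscalar size at most $\ell$ and degree at most $\Delta$. A measurable rule, which costs nothing, selects one circuit from the seed and $(\M,\N)$. This circuit is then evaluated on $(\A,\M,\N)$.
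\end{definition}

In this model all oblivious linear sketching is free. The algorithm of Theorem~\ref{thm:sparse} has $b=0$ and $\Delta=\OM(c\log2c)$. The selection rule also allows row sampling by leverage scores rounded to $\OM(\log m)$ bits, with $b=\OM(m\log m)$. Branching on the entries of $\A$ is not allowed.

\begin{theorem}\label{thm:time}
There is an absolute constant $\kappa>0$ with the following property. Let $c\ge1/\kappa$, $1\le r\le c$, $\epsilon\le1/4$, $m=\lceil c/\epsilon\rceil$, $n=r$ and $\N=\I_r$. Suppose that an $(\ell,\Delta,b)$-algorithm with $b\le\kappa mr$ returns a $(1+\epsilon)$-solution with probability at least $2/3$, for every $\A$ and every $\M$ of full column rank. Then
\[
\ell\ \ge\ \frac{\kappa\,\Rk(c,m,r)}{\log m\,\log(m\Delta)} .
\]
\end{theorem}

\begin{corollary}\label{cor:opt}
Fix $0\le\beta\le1$ and $\theta>0$, and let $r=\lceil c^\beta\rceil$, $\epsilon=c^{-\theta}$ and $\mu=\omega(1,1+\theta,\beta)$. Every algorithm as in Theorem~\ref{thm:time} with $\log\Delta=c^{o(1)}$ needs $c^{\mu-o(1)}$ operations. If $\beta+\theta\ge1$, and in particular if $r=c$, then $\OM(c^{\mu+\gamma})$ operations suffice on the same inputs, for every $\gamma>0$.
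\end{corollary}

\begin{proof}
The lower bound follows from Theorem~\ref{thm:time} and \eqref{eq:rank}. The inputs have $\OM(c^{2+\theta})$ entries, and $2+\theta\le\mu$. If $\beta+\theta\ge1$, averaging the three cyclic shifts of $(1,1+\theta,\beta)$ and using convexity gives $\omega\le\mu$. Now apply Theorem~\ref{thm:sparse}.
\end{proof}

For every $\theta>0$, the new exponent in Table~\ref{tb:comp} is strictly below all the earlier ones. For the first row, the convex function $x\mapsto\omega(1,x,1+\theta)$ equals $2+\theta$ at $0$ and is at least $2+2\theta$ at $1+\theta$. So it is smaller at $1$ than at $1+\theta$. For the second row, $\omega(1,1,x)-1-x$ is convex, nonnegative and tends to $0$. So the new exponent is either equal to $2+\theta$ or below $\omega+\theta$. The other two rows are at least $3+\theta$, while the new exponent is at most $\omega+\theta$.

\section{Proof of Main Theorem}

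\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:solver}, the first statement is the case $\delta'=2\delta$ of the second. Put $\eta=\epsilon/(5L^2)$, and define
\[
\E_i=\M\K_i-\PP,\qquad \E_j'=\N^T\K_j'-\Q .
\]
Each term of \eqref{eq:hatX} expands as
\[
\M\K_i\A(\K_j')^T\N=\PP\A\Q+\E_i\A\Q+\PP\A(\E_j')^T+\E_i\A(\E_j')^T .
\]
In the first sum of \eqref{eq:hatX}, each of the two indices takes every value in $1,\dots,L$ once. In the second sum, each takes every value in $1,\dots,L-1$ once. Hence all terms with a single error factor cancel, except those of index $L$:
\begin{equation}\label{eq:tele}
\M\hat\X\N-\PP\A\Q=\E_L\A\Q+\PP\A(\E_L')^T+\sum_{i+j=L+1}\E_i\A(\E'_j)^T-\sum_{i+j=L}\E_i\A(\E'_j)^T ,
\end{equation}
where $i,j\ge1$.

We bound the $2L+1$ terms on the right. Note that $(\I-\PP)\A=(\I-\PP)\A^\perp$ and $\A(\I-\Q)=\A^\perp(\I-\Q)$. Since $\eta_L=\eta$, two applications of Definition~\ref{def:solver} give
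\begin{align*}
\|\E_L\A\Q\|_F&\le\sqrt\eta\,\|(\I-\PP)\A\Q\|_F\le\sqrt\eta\,\|\A^\perp\|_F,\\
\|\PP\A(\E'_L)^T\|_F&\le\sqrt\eta\,\|\PP\A(\I-\Q)\|_F\le\sqrt\eta\,\|\A^\perp\|_F .
\end{align*}
For a mixed term, first condition on $\K_j'$ and apply the property of $\K_i$ to $\A(\E_j')^T$. This is allowed by independence. Then apply the property of $\K_j'$ to the fixed matrix $\A^T(\I-\PP)$. As $i+j\ge L$, we get
\begin{align*}
\|\E_i\A(\E_j')^T\|_F&\le\sqrt{\eta_i}\,\|(\I-\PP)\A(\E_j')^T\|_F\\
&\le\sqrt{\eta_i\eta_j}\,\|(\I-\PP)\A(\I-\Q)\|_F\le\sqrt\eta\,\|\A^\perp\|_F .
\end{align*}
We have used Definition~\ref{def:solver} exactly $2+2(2L-1)=4L$ times. So, with probability at least $1-4L\delta'$, the norm of \eqref{eq:tele} is at most $3L\sqrt\eta\,\|\A^\perp\|_F$. By \eqref{eq:pyth},
\[
\|\A-\M\hat\X\N\|_F^2\le(1+9L^2\eta)\|\A^\perp\|_F^2\le(1+\epsilon)^2\|\A^\perp\|_F^2 .\qedhere
\]
\end{proof}

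\section{Proof of Lower Bounds}

\subsection{Sketch Size}

We test the $L$ sketches on $L+1$ instances of different aspect ratios. One sketch must then serve two instances.

\begin{proof}[Proof of Theorem~\ref{thm:size}]
Put $\tau=10^{-4}/\epsilon\ge1$. For $0\le i\le L$, let $m_i=\lceil c\tau^{i/L}\rceil\le m$ and $n_i=\lceil r\tau^{1-i/L}\rceil\le n$, so that $m_in_i\le4\tau cr$. We claim that
\begin{equation}\label{eq:count}
\sum_{l=1}^L\min(s_l,m_i)\min(t_l,n_i)>m_in_i/10\qquad\text{for every } i .
\end{equation}
Suppose this fails for some $i$. Let $\A$ be standard Gaussian on its leading $m_i\times n_i$ block and zero elsewhere. Independently, let $\M$ and $\N^T$ have uniformly random orthonormal columns supported on the first $m_i$ and $n_i$ coordinates. The sketches reveal only an orthogonal projection $\Pi$ of the block, of rank at most $m_in_i/10$.

Given everything the procedure sees, $\X^*=\M^T\A\N^T$ is Gaussian. Its covariance has trace $v=cr-\tr(\Pi\Pi')$, where $\Pi'$ is the projection $\Y\mapsto\PP\Y\Q$ on the block. This projection is independent of $\Pi$, and its mean is $cr/(m_in_i)$ times the identity. Hence $\EB\,\tr(\Pi\Pi')\le cr/10$. By Markov's inequality and Lemma~\ref{lem:ball}, each of the events
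\[
v\ge cr/2,\qquad \|\A\|_F^2\le20\tau cr,\qquad\|\hat\X-\X^*\|_F^2\ge v/(25e)
\]
has probability at least $4/5$. So with probability at least $2/5$,
\[
\|\hat\X-\X^*\|_F^2\ge\frac{cr}{50e}>0.006\,cr\ge3\epsilon\|\A\|_F^2 .
\]
By \eqref{eq:pyth} the procedure then fails, which contradicts the hypothesis. This proves \eqref{eq:count}.

By \eqref{eq:count}, for each $i$ there is an $l$ with $s_l\ge m_i/(10L)$ and $t_l\ge n_i/(10L)$. Two indices $i<i'$ share the same $l$, and for this $l$,
\[
s_lt_l\ge\frac{m_{i'}n_i}{100L^2}\ge\frac{cr\,\tau^{1+1/L}}{100L^2}.\qedhere
\]
\end{proof}

\subsection{Computation Cost}

A relative error algorithm must be exact when the residual is zero. Differentiating this exactness gives a cheap map $\Psi$ for which $\M^T\Psi(\M)$ is constant. The accuracy of the algorithm forces $\Psi$ to vary in almost $mr$ independent directions. A second-order expansion then exposes an exact matrix product along those directions.

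\begin{proof}[Proof of Theorem~\ref{thm:time}]
Below, $\Gamma_1,\Gamma_2,\Gamma$ are absolute constants, and $c$ is sufficiently large.

\medskip\noindent\emph{Step 1: linearization.}
Let $\M\in\RB^{m\times c}$, $\X\in\RB^{c\times r}$ and $\G\in\RB^{m\times r}$ be independent standard Gaussian matrices. Write $F(\M,\A)$ for the output of the selected circuit. The selection does not depend on $\A$. For each integer $j\ge1$, the circuit succeeds on both $\A=\M\X$ and $\A=\M\X+\G/j$ with probability at least $1/3$. By the reverse Fatou lemma, with probability at least $1/3$ this happens for infinitely many $j$. Fix a seed for which this event $\mathcal E$ still has probability at least $1/3$.

Success on $\A=\M\X$ means that the circuit is defined there and $F(\M,\M\X)=\X$. Call a circuit \emph{exact} if this equation holds at all $(\M,\X)$ where the circuit is defined. By rationality, any other circuit satisfies the equation only on a null set. The list is finite, so we may assume that the selected circuit is exact on $\mathcal E$.

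For an exact circuit defined at $(\M,\M\X)$, let $\KM:\RB^{m\times r}\to\RB^{c\times r}$ be the derivative of $F$ with respect to $\A$ at that point. Differentiating $F(\M,\M\X)=\X$ in $\X$ gives
\begin{equation}\label{eq:left}
\KM[\M\X']=\X'\qquad\text{for all }\X'\in\RB^{c\times r}.
\end{equation}
By \eqref{eq:pyth}, success on $\A=\M\X+\G/j$ implies $\|\M F(\M,\A)-\PP\A\|_F^2\le3\epsilon\|\G\|_F^2/j^2$. Multiply by $j^2$ and let $j\to\infty$ through the successful indices. On $\mathcal E$ this gives $\|\M\KM[\G]-\PP\G\|_F^2\le3\epsilon\|\G\|_F^2$, and therefore
\[
\sigma_{\min}^2(\M)\,\|\KM[\G]\|_F^2\le2\|\PP\G\|_F^2+6\epsilon\|\G\|_F^2 .
\]
The right side has mean $2cr+6\epsilon mr\le14cr$, so it exceeds $336cr$ with probability at most $1/24$. Since $m\ge4c$, we have $\sigma_{\min}(\M)<\sqrt m/4$ with probability at most $1/24$. Thus, with probability at least $1/4$, the selected circuit is exact and defined at $(\M,\M\X)$, and $\|\KM[\G]\|_F^2\le\Gamma_1cr/m$.

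The map $\KM$ does not depend on $\G$. Let $\|\KM\|_{HS}$ be its Hilbert--Schmidt norm and put $\Gamma_2=64e\Gamma_1$. If $\|\KM\|_{HS}^2>\Gamma_2cr/m$, then by Lemma~\ref{lem:ball} the last inequality has conditional probability at most $1/8$. So, with probability at least $1/8$ over $(\M,\X)$, the selected circuit is exact and defined at $(\M,\M\X)$, and
\begin{equation}\label{eq:hs}
\|\KM\|_{HS}^2\le\Gamma_2\,cr/m .
\end{equation}

\medskip\noindent\emph{Step 2: the adjoint.}
Let $\W\in\RB^{c\times r}$ be a further independent standard Gaussian matrix. Put $\lambda=\sqrt{m/(cr)}$ and
\[
\Psi(\M)=\lambda\KM^*[\W]=\lambda\,\nabla_\A\langle\W,F(\M,\A)\rangle\big|_{\A=\M\X}\ \in\RB^{m\times r}.
\]
Taking adjoints in \eqref{eq:left} gives $\M^T\Psi(\M)=\lambda\W$. Split $\M=[\B,\C]$ into $\lceil c/2\rceil$ and $\lfloor c/2\rfloor$ columns, and split the rows of $\W$ into $\W_1$ and $\W_2$ accordingly. Then
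\begin{equation}\label{eq:two}
\B^T\Psi(\M)=\lambda\W_1,\qquad\C^T\Psi(\M)=\lambda\W_2 .
\end{equation}
Under \eqref{eq:hs}, the mean of $\|\Psi(\M)\|_F^2$ over $\W$ is at most $\Gamma_2$. So $\|\Psi(\M)\|_F\le\Gamma:=\sqrt{2\Gamma_2}$ with conditional probability at least $1/2$. Moreover, as $r\le c$, the bounds
\begin{equation}\label{eq:gauss}
\|\W_2\|_F^2\ge cr/4,\qquad\|\W_2\|_2\le2\sqrt c,\qquad\|\C\|_2\le2\sqrt m
\end{equation}
hold together with probability at least $31/32$. All these events therefore hold with probability at least $1/16-1/32=1/32$.

By Fubini's theorem and the pigeonhole principle, we can now fix $\X$, $\W$, $\B=\B_0$ and one exact circuit with the following property. There is a set $\mathcal C$ of matrices $\C$, of Gaussian measure at least $2^{-b-5}$, on which the circuit is defined at $(\M,\M\X)$, the bounds \eqref{eq:gauss} hold, and $\|\Psi(\M)\|_F\le\Gamma$. From now on $\Psi$ refers to this circuit. It is a rational map of $\M$, and \eqref{eq:two} holds identically.

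The Baur--Strassen theorem \cite{bs,bcs} states that a function of nonscalar size $\ell$ and all its partial derivatives can be computed with nonscalar size $3\ell$. The construction introduces no new divisors. Since $\X$ and $\W$ are now constants, $\Psi$ has a circuit of nonscalar size $3\ell$, defined whenever the original circuit is defined at $(\M,\M\X)$.

Write the $cr$ outputs of $F$ in lowest terms, and let $q$ be the product of their denominators. Then $q\ne0$ wherever the circuit is defined. By the quotient rule, the entries of $\Psi$ have the common denominator $q(\M,\M\X)^2$. This denominator and all the numerators have degree at most $2cr\Delta$.

\medskip\noindent\emph{Step 3: the Jacobian has large rank.}
Put $\psi(\C)=\Psi([\B_0,\C])$. For $\C\in\mathcal C$, \eqref{eq:two} and \eqref{eq:gauss} give
\[
\langle\C\W_2,\psi(\C)\rangle=\lambda\|\W_2\|_F^2\ge\tfrac14\sqrt{mcr},\qquad\|\C\W_2\|_F\le4\sqrt{mcr}.
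\]
Fix $\Y\in\RB^{m\times r}$ with $\|\Y\|_F\le\Gamma$. Every $\C\in\mathcal C$ with $\|\psi(\C)-\Y\|_F\le1/32$ then satisfies $\langle\C\W_2,\Y\rangle\ge\frac18\sqrt{mcr}$. For standard Gaussian $\C$, this inner product is a centered Gaussian of variance $\|\Y\W_2^T\|_F^2\le4c\Gamma^2$. So these $\C$ have measure at most $\exp(-mr/(512\Gamma^2))$.

The balls of radius $1/32$ around a maximal $1/32$-separated subset of $\psi(\mathcal C)$ cover $\psi(\mathcal C)$. Such a subset therefore has at least $2^{-b-5}\exp(mr/(512\Gamma^2))$ points. If $\kappa$ is small, we can keep $\nu=\lceil\exp(mr/(1024\Gamma^2))\rceil$ of them. Apply Lemma~\ref{lem:jac} with $D=2cr\Delta$ and $h=\OM(mr)$. Since $r\le c\le m$, the maximal rank $\rho$ of the Jacobian of $\psi$ satisfies
\begin{equation}\label{eq:rho}
\rho=\Omega\big(mr/\log(m\Delta)\big).
\end{equation}

\medskip\noindent\emph{Step 4: an exact product.}
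Choose $\C_0$ at which the circuit for $\Psi$ is defined and the Jacobian of $\psi$ has rank $\rho$. This is possible because both conditions are nonempty and Zariski open. Expand $\Psi([\B_0+\Y,\C_0+\Z])$ as a power series in new matrix variables $\Y$ and $\Z$. Let $\Psi_{01}(\Z)$ be the part that is linear in $\Z$ and free of $\Y$, and let $\Psi_{11}(\Y,\Z)$ be the bilinear part. The bilinear part of the first identity in \eqref{eq:two} reads
\[
\Y^T\Psi_{01}(\Z)=-\B_0^T\Psi_{11}(\Y,\Z).
\]
By Lemma~\ref{lem:strassen}, the right side is a bilinear map of rank at most $6\ell$. The image $\VM\subseteq\RB^{m\times r}$ of $\Psi_{01}$ has dimension $\rho$. Composing with a linear right inverse of $\Psi_{01}$, we see that the product $(\Y,\Z')\mapsto\Y^T\Z'$ has rank at most $6\ell$ on $\RB^{m\times\lceil c/2\rceil}\times\VM$. Lemma~\ref{lem:spread} and \eqref{eq:rho} now give
\[
\Rk(c,m,r)\le2\,\Rk(\lceil c/2\rceil,m,r)\le12\,\ell\Big\lceil\frac{mr}{\rho}\ln(2mr)\Big\rceil=\OM\big(\ell\log m\log(m\Delta)\big).\qedhere
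\]
\end{proof}

\section{Conclusion}

We have shown that, for each fixed $L$, the optimal total size of $L$ oblivious two-sided sketches is $\Theta(cr/\epsilon^{1+1/L})$. The resulting algorithm costs essentially one inversion and one product of shape $(c,c/\epsilon,r)$ beyond input sparsity. In the model of Definition~\ref{def:alg}, this product cannot be avoided. The lower bound does not cover circuits of exponential degree or algorithms that branch on $\A$. It also does not account for the term $c^\omega$, which can dominate only when $r/\epsilon<c$.

\appendix
\section{Important Lemmas}\label{app}

The first lemma is the standard analysis of sketched regression \cite{sarlos,cw09}. The second solves the sketched problem with a preconditioner built from a smaller sketch, following \cite{rt,cckw}.

\begin{lemma}\label{lem:solver}
If $\S$ is an $(\eta,\delta)$-sketch for $\M$, then $\K=(\S\M)^\dagger\S$ is an $(\eta,2\delta)$-solver for $\M$.
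\end{lemma}

\begin{proof}
Under condition (a), $\M\K=\U(\U^T\S^T\S\U)^{-1}\U^T\S^T\S$, so $\M\K\PP=\PP$. Apply condition (b) to $(\I-\PP)\B$, which is annihilated by $\U^T$. Then
\[
\|(\M\K-\PP)\B\|_F=\|\M\K(\I-\PP)\B\|_F\le2\|\U^T\S^T\S(\I-\PP)\B\|_F\le\sqrt\eta\,\|(\I-\PP)\B\|_F.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:fast}
Let $\M$ have full column rank and let $0<\eta\le1$. Let $\S_0$ be a $(1,\delta)$-sketch and $\S$ an $(\eta/4,\delta)$-sketch for $\M$, each with at most $s$ rows. Put $\HH=(\S_0\M)^T\S_0\M$. There is an $(\eta,4\delta)$-solver $\K$, determined by $\M$, $\S_0$ and $\S$, with the following property. Given $\HH^{-1}$, $\S_0\M$ and $\S\M$, and for any $\B$ with $d$ columns, $\K\B$ can be computed from $\S_0\B$ and $\S\B$ by $\OM(\log(2/\eta))$ matrix products and sums. The products have shape at most $(c,s,d)$, up to order.
\end{lemma}

\begin{proof}
Define
\[
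\K^{(0)}=\HH^{-1}(\S_0\M)^T\S_0,\qquad\K^{(p+1)}=\K^{(p)}+\tfrac35\HH^{-1}(\S\M)^T(\S-\S\M\K^{(p)}).
\]
Take $\K=\K^{(p)}$ with $p=\lceil\log_{5/4}(6/\sqrt\eta)\rceil$, and take $\K=0$ if $\HH$ is singular. Multiplying the recursion on the right by $\B$ proves the claim about the computation.

Fix $\B$. With probability at least $1-4\delta$, the events used in Lemma~\ref{lem:solver} hold for both sketches. Then $\tilde\HH=(\S\M)^T\S\M$ satisfies $\frac13\HH\preceq\tilde\HH\preceq3\HH$. With $\tilde\K=(\S\M)^\dagger\S$, we have
\[
\K^{(p)}-\tilde\K=(\I-\tfrac35\HH^{-1}\tilde\HH)^p(\K^{(0)}-\tilde\K).
\]
The iteration matrix has norm at most $4/5$ in the norm induced by $\HH$. Also $\frac12\M^T\M\preceq\HH\preceq\frac32\M^T\M$. By Lemma~\ref{lem:solver}, $\|\M(\K^{(0)}-\tilde\K)\B\|_F\le\frac32\|(\I-\PP)\B\|_F$. Therefore
\[
\|\M(\K-\tilde\K)\B\|_F\le\sqrt3\,(4/5)^p\cdot\tfrac32\|(\I-\PP)\B\|_F\le\tfrac12\sqrt\eta\,\|(\I-\PP)\B\|_F .
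\]
Lemma~\ref{lem:solver} gives the same final bound for $\|(\M\tilde\K-\PP)\B\|_F$. Adding the two bounds completes the proof.
\end{proof}

The next lemma is a standard small-ball estimate.

\begin{lemma}\label{lem:ball}
Let $y$ be a Gaussian vector with arbitrary mean, whose covariance has trace $v>0$. Then $\Pr(\|y\|^2\le uv)\le\sqrt{eu}$ for every $u>0$.
\end{lemma}

\begin{proof}
Let $v_i$ be the eigenvalues of the covariance. For $t>0$, we have $\EB e^{-t\|y\|^2}\le\prod_i(1+2tv_i)^{-1/2}\le(1+2tv)^{-1/2}$. Apply Markov's inequality with $t=1/(2uv)$.
\end{proof}

The following proof uses the polynomial method for matrices close to the identity, in the spirit of Alon~\cite{alon}.

\begin{lemma}\label{lem:jac}
Let $\psi=(p_1/q,\dots,p_d/q)$, where $q$ and the $p_i$ are real polynomials of degree at most $D$. Let $\rho$ be the maximal rank of the Jacobian of $\psi$ on $\{q\ne0\}$. Suppose that the image of $\psi$ contains $\nu$ points of norm at most $\Gamma$, with mutual distances at least $\sigma$. Then
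\[
\nu\le(1+2hD)^\rho,\qquad\text{where } h=\lceil4\Gamma^2\sigma^{-2}\ln(2\nu)\rceil .
\]
\end{lemma}

\begin{proof}
Let the points be $y_1,\dots,y_\nu$, and put $f_i(y)=(1-\|y-y_i\|^2/(4\Gamma^2))^h$. Then $f_i(y_i)=1$, and $0\le f_i(y_j)\le1/(2\nu)$ for $j\ne i$. The matrix $(f_i(y_j))$ is strictly diagonally dominant, hence nonsingular. So the polynomials $q^{2h}(f_i\circ\psi)$, which have degree at most $2hD$, are linearly independent.

Choose $x_0$ where the Jacobian has rank $\rho$. The rank is then constant near $x_0$. Let $V$ be a $\rho$-dimensional affine subspace through $x_0$ whose direction is complementary to the kernel of the Jacobian. By the constant rank theorem, some neighborhood $O$ of $x_0$ satisfies $\psi(O)\subseteq\psi(V\cap\{q\neq0\})$. If a linear combination of our polynomials vanishes on $V$, it therefore vanishes on $O$, and hence everywhere. So the restrictions to $V$ are still linearly independent. They are polynomials of degree at most $2hD$ in $\rho$ variables, and these form a space of dimension at most $(1+2hD)^\rho$.
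\end{proof}

\begin{lemma}[Strassen \cite{strassen}]\label{lem:strassen}
Let a circuit of nonscalar size $\ell$ in two groups of variables $(y,z)$ be defined at the origin. Then the bilinear parts of the Taylor series of its outputs form a bilinear map of rank at most $2\ell$.
\end{lemma}

\begin{proof}
Let subscripts denote homogeneous parts. If $w=uv$, then $w_2=u_0v_2+v_0u_2+u_1v_1$. If $w=u/v$, then $w_2=(u_2-w_0v_2-w_1v_1)/v_0$. By induction, all quadratic parts lie in the span of $\ell$ products of linear forms in $(y,z)$. The bilinear part of each such product is a sum of two products of a form in $y$ and a form in $z$.
\end{proof}

\begin{lemma}\label{lem:spread}
Let $\VM\subseteq\RB^{m\times r}$ be a subspace of dimension $\rho\ge1$. If $(\Y,\Z)\mapsto\Y^T\Z$ has rank at most $\ell$ on $\RB^{m\times a}\times\VM$, then $\Rk(a,m,r)\le\ell\lceil(mr/\rho)\ln(2mr)\rceil$.
\end{lemma}

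\begin{proof}
For signed permutation matrices $\Pi_1$ and $\Pi_2$, we have $\Y^T(\Pi_1\Z\Pi_2)=((\Pi_1^T\Y)^T\Z)\Pi_2$. So the same rank bound holds with $\VM'=\Pi_1\VM\Pi_2$ in place of $\VM$.

Choose $\Pi_1$ and $\Pi_2$ independently and uniformly. If $\|\Z\|_F=1$, the entries of $\Pi_1\Z\Pi_2$ are centered and uncorrelated, with variance $1/(mr)$. Hence the orthogonal projector $P_{\VM'}$ has mean $\rho/(mr)$ times the identity. For a subspace $\mathcal U\subseteq\RB^{m\times r}$ of codimension $d$,
\[
\dim(\mathcal U+\VM')-\dim\mathcal U=\mathrm{rank}(P_{\mathcal U^\perp}P_{\VM'})\ge\tr(P_{\mathcal U^\perp}P_{\VM'}),
\]
and the right side has mean $d\rho/(mr)$. So adding a suitable $\VM'$ multiplies the codimension by at most $1-\rho/(mr)$. After $p=\lceil(mr/\rho)\ln(2mr)\rceil$ steps, we have subspaces $\VM_1,\dots,\VM_p$ whose sum is $\RB^{m\times r}$. Choose linear maps $\pi_i:\RB^{m\times r}\to\VM_i$ that sum to the identity. Then $\Y^T\Z=\sum_i\Y^T\pi_i(\Z)$ has rank at most $p\ell$.
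\end{proof}

\end{document}
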